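# Multiclass Boosting and the Critical Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass boosting aims to learn targets that are plurality votes, with margin $\gamma$, over an easy-to-learn base class. We determine for which base classes this is possible with a sample size that does not depend on the number of labels.

The answer changes at exactly two values of the margin. For $\gamma>1/2$ the sample complexity is governed by the DS dimension of the base class. For $\gamma<1/3$ it is governed by the graph dimension. For $1/3<\gamma<1/2$ it is governed by a new dimension that lies between the two. The upper and lower bounds hold for every base class and match up to factors depending only on $\gamma$. Thus every class has a critical margin equal to $0$, $1/3$, $1/2$ or $1$, and a class can be boosted at every margin if and only if it satisfies uniform convergence. For learnable classes that cannot be boosted, we find the exact size of the shortest list of labels that can be learned instead. Finally, we characterize all aggregation rules that preserve multiclass learnability. The only label-symmetric ones are dictatorships.

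## 1 Introduction

Boosting builds an accurate predictor from a vote over simple hypotheses. With two labels, it rests on a basic statistical fact: if the base class is learnable, then so are its large-margin votes [17]. In applications such as structured prediction, however, the number of labels $k$ is exponentially large or infinite.

Brukhim, Hazan, Moran, Mukherjee and Schapire [6] asked whether multiclass boosting must pay for $k$. In their model, the weak learner is an agnostic PAC learner for a base class $\mathcal H$, and the target is a plurality vote over $\mathcal H$ with margin $\gamma$. Their booster's sample size is proportional to $d_N\log k$, where $d_N$ is the Natarajan dimension of $\mathcal H$. They also prove that a booster which outputs a vote of the hypotheses it receives must incur a cost polynomial in $k$ in its interaction with the weak learner.

**Boostable Classes.** That lower bound restricts both what the booster knows and what it may output. We ask what remains when these restrictions are lifted. Call $\mathcal H$ *boostable at margin $\gamma$* if some algorithm learns all margin-$\gamma$ votes over $\mathcal H$. A class that fails this test defeats every booster, however it uses the weak learner. Which classes pass, and how many examples do they need?

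### 1.1 Contributions

**A Trichotomy.** The graph dimension is the largest size of a set on which $\mathcal H$ realizes every pattern of agreement with some reference labeling. Let $G_j$ be the largest size of a set that has $j$ such labelings, pairwise different at every point. The DS dimension $d$ satisfies $d\le G_2\le G_1$, and both gaps can be infinite. We prove that, for every base class and every label space, the sample complexity for error $\epsilon$ scales as follows (Theorem 5).

| Margin | Sample complexity |
|---|---|
| $1/2<\gamma\le1$ | $d/\epsilon$ |
| $1/3<\gamma<1/2$ | $G_2/\epsilon$ |
| $0<\gamma<1/3$ | $G_1/\epsilon$ |

The hidden factors depend on $\gamma$ alone. In particular, a class that is boostable at a single margin below $1/3$ is boostable at every margin. This happens exactly when the class satisfies uniform convergence, a property that multiclass learning itself does not require [8].

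**The Optimal List Size.** When one label cannot be predicted, a short list may still contain the correct one. For every learnable base class, we give an exact formula for the shortest learnable list (Theorem 7). The class enters the formula through a single number, the largest $j$ with $G_j=\infty$.

**An Impossibility Result for Aggregation.** One might hope to replace plurality by a rule that always preserves learnability. We characterize all such rules (Theorem 15). If the rule treats infinitely many labels symmetrically, it must copy one fixed input.

Our results are statistical. The lower bounds apply to all algorithms. The upper bounds use knowledge of $\mathcal H$, and make no claim about running time or oracle calls. We do not classify the behavior exactly at the thresholds.

### 1.2 Related work

Mukherjee and Schapire [13] showed that the margin condition is equivalent to their weak learning condition, and [6] combined it with agnostic weak learners. For two labels, votes over a fixed base class were studied by Alon, Gonen, Hazan and Moran [1], and more recently by da Cunha, Larsen and Zou [7]. In that setting the VC dimension governs every margin.

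Multiclass learnability is characterized by the DS dimension [9, 3]. Pabbaraju [16], building on [11], proved that the sample complexity is linear in it, also for lists, and we use this result. The graph dimension is due to Natarajan [14] and characterizes uniform convergence [8]. That $G_1<\infty$ suffices at all margins, and that $d<\infty$ suffices above $1/2$, is what classical margin and compression arguments suggest. Our main contributions are the converse statements, the middle range, and the location of the thresholds.

Two later works give boosting bounds that are independent of $k$. Brukhim, Daniely, Mansour and Moran [4] use a different assumption, in which the weak learner exploits a list of candidate labels. Brukhim, Hanneke and Moran [5] propose an improper booster, and show that certain aggregations fail to preserve learnability. The abstract of [5] also states that plurality votes over a learnable class are learnable. Under the definitions of [6], which we follow, that statement is false (Example 8). We make no claim about it under other definitions or additional assumptions.

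## 2 Background

Let $\mathcal X$ be countable, let $\mathcal Y$ be any label set, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have at least two members. A *vote* is a finitely supported distribution $\lambda$ on $\mathcal H$. Write $v_\lambda(x,y)=\mathbb P_{h\sim\lambda}[h(x)=y]$.

**Definition 1** (*$\gamma$-realizability* [6]). Let $\gamma\in(0,1]$. A finite sample $S$ is $\gamma$-realizable if some vote $\lambda$ satisfies
$$v_\lambda(x,y)\ge v_\lambda(x,y')+\gamma\qquad\text{for all }(x,y)\in S,\ y'\ne y.$$
A discrete distribution is $\gamma$-realizable if every finite subset of its support is.

An $\ell$-list learner predicts at most $\ell$ labels, and errs if none of them is correct. Let $m_\ell(\gamma,\epsilon)$ be the least sample size at which some $\ell$-list learner has expected error at most $\epsilon$ on every $\gamma$-realizable distribution. We say that $\mathcal H$ is *boostable at margin $\gamma$* if $m_1(\gamma,\epsilon)<\infty$ for all $\epsilon>0$. This property persists when $\gamma$ increases.

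### 2.1 Dimensions

**Definition 2** (*Pseudo-cubes*). A finite nonempty $W\subseteq\mathcal Y^n$ is an *$\ell$-pseudo-cube* if, for every $w\in W$ and every $i$, at least $\ell$ members of $W$ differ from $w$ in coordinate $i$ alone. Let $D_\ell(\gamma)$ be the supremum of those $n$ for which the $\gamma$-realizable labelings of some $n$ distinct points contain an $\ell$-pseudo-cube.

The DS dimension of $\mathcal H$ is $d=D_1(1)\ge1$. The class $\mathcal H$ is learnable exactly when $d<\infty$ [3]. The next lemma follows from [16] by standard arguments.

**Lemma 3.** *For $\epsilon\le\frac1{4(\ell+1)}$,*
$$\frac{D_\ell(\gamma)-1}{8(\ell+1)\epsilon}\le m_\ell(\gamma,\epsilon)\le\frac{D_\ell(\gamma)}{\epsilon}.$$

Our task is therefore to express $D_\ell(\gamma)$ in terms of the base class itself.

**Definition 4** (*Witnesses and width*). A function $g:U\to\mathcal Y$ is a *witness* for a finite set $U\subseteq\mathcal X$ if every $B\subseteq U$ equals $\{x\in U:h(x)=g(x)\}$ for some $h\in\mathcal H$. The *$j$-fold graph dimension* $G_j$ is the supremum of $|U|$ over sets with $j$ witnesses that take $j$ distinct values at every point of $U$. The *width* of $\mathcal H$ is $s=\sup\{j:G_j=\infty\}$, with $\sup\emptyset=0$.

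Thus $G_1$ is the graph dimension, and $G_1\ge G_2\ge\cdots$. Also $G_2\ge d$. To see this, start from any member $g$ of a $1$-pseudo-cube and change the coordinates outside $B$ one at a time. This shows that every member is a witness. Taking $B=\emptyset$ gives a second member that differs from $g$ everywhere.

## 3 Boostable classes: characterization and examples

We now state the main result.

**Theorem 5.** *(Trichotomy) Let $\gamma\in(0,1]\setminus\{1/3,1/2\}$, and set*
$$d_\gamma=\begin{cases}d&\text{if }\gamma>1/2,\\ G_2&\text{if }1/3<\gamma<1/2,\\ G_1&\text{if }\gamma<1/3.\end{cases}$$
*There are $c,C>0$, depending only on $\gamma$, such that for every $\mathcal H$ and every $\epsilon\le1/8$,*
$$\frac{c\,d_\gamma-1}{16\,\epsilon}\le m_1(\gamma,\epsilon)\le\frac{C\,d_\gamma}{\epsilon}.$$
*In particular, $\mathcal H$ is boostable at margin $\gamma$ if and only if $d_\gamma<\infty$.*

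Define the *critical margin* of $\mathcal H$ as the supremum of the margins at which it is not boostable.

**Corollary 6.** *(Critical margin) The critical margin is $0$ if $G_1<\infty$, is $1/3$ if $G_2<G_1=\infty$, is $1/2$ if $d<G_2=\infty$, and is $1$ if $d=\infty$.*

The same method determines what can still be learned below the critical margin.

**Theorem 7.** *(Optimal list size) Let $\mathcal H$ be learnable with width $s$, and suppose that $1/\gamma$ is not an integer. The least $\ell$ such that $m_\ell(\gamma,\epsilon)<\infty$ for all $\epsilon>0$ is*
$$\max\left\{\min\left(s,\left\lfloor\frac1\gamma\right\rfloor\right),\ \min\left(s+1,\left\lfloor\frac{1+\gamma}{2\gamma}\right\rfloor\right)\right\}.$$

Finite classes have width $0$. Every other width occurs as well, as shown by disjoint copies of a class of Daniely, Sabato, Ben-David and Shalev-Shwartz [8].

**Example 8.** For $s\in\{1,2,\dots,\infty\}$, let $\mathcal H_s$ consist of the functions on $\mathbb N$ given by
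$$h_{A,j}(x)=\begin{cases}\star_j&\text{if }x\in A,\\ (A,j)&\text{otherwise,}\end{cases}$$
where $A$ is finite and $j\le s$ is a positive integer.

A label $(A,j)$ identifies the hypothesis. Hence it occurs in no pseudo-cube and in no witness on two or more points. The remaining patterns of hypotheses are constant, so $d=1$. The constants $\star_j$ are witnesses for every finite set, so the width is exactly $s$. Thus $\mathcal H_1$ and $\mathcal H_2$ have critical margins $1/3$ and $1/2$.

The failure of $\mathcal H_2$ can be checked directly. Given a finite $U$ and $A\subseteq U$, choose distinct sets $A',A''$ meeting $U$ in $A$, and distinct sets $B',B''$ meeting $U$ in $U\setminus A$. The uniform vote over $h_{A',1},h_{A'',1},h_{B',2},h_{B'',2}$ elects $\star_1$ on $A$ and $\star_2$ on $U\setminus A$, with margin $1/4$. So votes of four hypotheses realize every binary labeling of $U$.

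The thresholds also appear for finite $k$. On the domain $[n]$, the class $\mathcal H_1$ has $k=2^n+1$ labels, $G_1=n$ and $G_2=1$. As $n$ grows, its sample complexity stays $O_\gamma(1/\epsilon)$ for $\gamma>1/3$, and is $\Theta_\gamma(\log(k)/\epsilon)$ for $\gamma<1/3$.

## 4 Sample complexity upper bounds

In this section and the next, fix $\ell\ge1$ and a margin $\gamma$ in one of the following three ranges. Set
$$t=\begin{cases}\infty&\text{if }\gamma>\frac1{\ell+1},\\ \ell&\text{if }\frac1{2\ell+1}<\gamma<\frac1{\ell+1},\\ \ell-1&\text{if }0<\gamma<\frac1{2\ell+1},\end{cases}\tag{1}$$
with the convention $G_\infty=0$.

**Theorem 9.** *(Upper bound) $D_\ell(\gamma)\le C\,(d+G_{t+1})$, where $C$ depends only on $\gamma$ and $\ell$.*

Fix distinct points $x_1,\dots,x_n$. As in [3, 4], a few labeled examples yield *menus* $M_i\subseteq\mathcal Y$, of bounded size $K$, that contain the correct label for most $i$. Even within the menus, we cannot hope to learn the weights $v_\lambda(x_i,y)$, because a hypothesis may leave the menus on an arbitrary set of points. We show that two weaker pieces of information can be recovered, and that together they suffice.

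### 4.1 An envelope and rigid labels

The first piece is an upper bound on the weights that has total mass at most one at each point. It comes from filling in the places where a hypothesis leaves the menus.

For $P\subseteq([K]\cup\{*\})^n$, a *box* is a set $I\subseteq[n]$ with two-element sets $T_i\subseteq[K]$, $i\in I$, such that every element of $\prod_{i\in I}T_i$ is the restriction of a member of $P$. Its dimension is $|I|$. The following lemma adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [2].

**Lemma 10.** *(Completion) For all $K$ and $\beta>0$ there is $c(K,\beta)>0$ with the following property. If all boxes of $P$ have dimension at most $c(K,\beta)n$, then there is $\Phi\subseteq[K]^n$ with $|\Phi|\le e^{\beta n}$ such that every $p\in P$ agrees with some $\phi\in\Phi$ wherever $p\ne*$.*

The second piece is the weight of all but $t$ labels at almost every point. We call the exceptional labels *free* and the others *rigid*. Write $\operatorname{ent}$ for binary entropy in nats.

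**Lemma 11.** *(Rigid labels) Let $|M_i|\le K$, $\rho\in(0,1/2]$ and $t<\infty$. There are sets $F_i\subseteq M_i$ such that:*

1. *$|F_i|\le t$ for all but at most $(K/\rho)^{t+1}G_{t+1}$ indices $i$;*
2. *as $h$ ranges over $\mathcal H$, the trace $\{(i,y):y\in M_i\setminus F_i,\ h(x_i)=y\}$ takes at most $e^{Kn\operatorname{ent}(\rho/K)}$ values.*

### 4.2 Counting the possible winners

The thresholds come from a calculation at a single point. Let $M$ be a menu with free labels $F\subseteq M$. Let $b:M\to[0,1]$ have sum at most one, and let $a:M\setminus F\to[0,1]$. Call $y\in M$ a *$\theta$-candidate* if some $p:M\to[0,1]$ satisfies $p\le b$, equals $a$ on $M\setminus F$, and has
$$p(y)\ge\theta,\qquad p(y)\ge p(y')+\theta\quad\text{for all }y'\in M\setminus\{y\}.\tag{2}$$

**Lemma 12.** *If $\theta$ lies in the same range of (1) as $\gamma$, and $|F|\le t$, then there are at most $\ell$ $\theta$-candidates.*

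For example, take $\ell=t=1$ and suppose that two labels can win. One of them is rigid, and its weight is at least $\theta$. The other must be able to reach $2\theta$. Both fit under the envelope $b$ only if $3\theta\le1$.

## 5 Matching lower bounds

### 5.1 Results

**Theorem 13.** *(Lower bound) Suppose that $d<\infty$ and $t<\infty$. There are $c,C>0$, depending only on $\gamma$ and $\ell$, such that $G_{t+1}\ge Cd$ implies $D_\ell(\gamma)\ge c\,G_{t+1}$.*

The results of Section 3 now follow. Take $\ell=1$, and recall that $D_1(\gamma)\ge d$ and $d_\gamma\ge d$. Theorem 9 gives $D_1(\gamma)=O_\gamma(d_\gamma)$. The bound $D_1(\gamma)=\Omega_\gamma(d_\gamma)$ follows from Theorem 13 when its hypotheses hold, and from $D_1(\gamma)\ge d$ otherwise. Lemma 3 then yields Theorem 5, and hence Corollary 6.

For learnable $\mathcal H$ and general $\ell$, the two theorems show that $D_\ell(\gamma)=\infty$ exactly when
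$$\Big(s\ge\ell+1\ \text{ and }\ \gamma<\tfrac1{\ell+1}\Big)\quad\text{or}\quad\Big(s\ge\ell\ \text{ and }\ \gamma<\tfrac1{2\ell+1}\Big).$$
Solving for $\ell$ gives Theorem 7.

### 5.2 Proof overview

In Example 8, hypotheses that disagree with a witness also disagree with one another, so their votes are wasted. The main step is to show that every learnable class behaves in this way on a large part of any large witnessed set.

Call $g$ *$\eta$-scattered* on $V$ if for every $A\subseteq V$ there is a vote $\lambda_A$ such that
$$v_{\lambda_A}(x,g(x))=1\ \text{ for }x\in A,\qquad v_{\lambda_A}(x,y)\le\eta\ \text{ for }x\in V\setminus A\text{ and all }y.$$

**Lemma 14.** *(Scattering) There is an absolute constant $c_1>0$, and for every $\eta\in(0,1)$ a constant $C_\eta$, such that the following holds. If $g$ is a witness for $U$ and $|U|\ge C_\eta d$, then $g$ is $\eta$-scattered on a subset of $U$ of size at least $c_1|U|$.*

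Learnability forces the disagreeing labels to be spread out on average. Hypercontractivity shows that they remain spread out after the agreement pattern is fixed on a random half of $U$.

A scattered witness acts as a label whose weight can be switched on or off separately at each point. With $\ell+1$ such labels of equal weight, we can elect any of them with margin nearly $1/(\ell+1)$. With only $\ell$, we add one fixed hypothesis at half their weight, which wins when all of them are off. The margin is then nearly $1/(2\ell+1)$.

## 6 Other aggregation rules

Let $\mathcal Y$ be infinite and let $\Psi:\mathcal Y^r\to\mathcal Y$. We say that $\Psi$ *preserves learnability* if, for every learnable $\mathcal H\subseteq\mathcal Y^{\mathbb N}$, the class
$$\Psi(\mathcal H)=\{x\mapsto\Psi(h_1(x),\dots,h_r(x)):h_1,\dots,h_r\in\mathcal H\}$$
is learnable. A *subcube* of $\mathcal Y^r$ is obtained by fixing the values of some coordinates.

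**Theorem 15.** *(Aggregation) A rule $\Psi$ preserves learnability if and only if there is an integer $N$ such that every fiber $\Psi^{-1}(z)$ is a union of at most $N$ subcubes. If $\Psi$ commutes with all permutations of $\mathcal Y$, this holds if and only if $\Psi(a_1,\dots,a_r)\equiv a_j$ for some $j$.*

In contrast, with two labels every rule preserves learnability.

## 7 Conclusion

We characterized the base classes whose large-margin votes can be learned, and the number of examples this takes. Above margin $1/2$, learnability of the base class is enough. Below $1/3$, uniform convergence is necessary and sufficient. The two-fold graph dimension governs the range in between. The behavior exactly at the thresholds remains open, as does the optimal growth of the constants as the margin approaches them.

## A Omitted proofs of Section 2

We use the density bound of [16, Theorem 1], combined with the orientation and compactness lemmas of [11, 16], in the following form.

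**Fact.** *Suppose that no projection of $W\subseteq\mathcal Y^n$ onto more than $D$ coordinates contains an $\ell$-pseudo-cube. Then there are maps $\pi_1,\dots,\pi_n$ from $\mathcal Y^{n-1}$ to lists of size at most $\ell$ such that every $w\in W$ has $w_i\notin\pi_i(w_{-i})$ for at most $D$ indices $i$.*

### A.1 Proof of Lemma 3

*Proof.* For the upper bound, we use the one-inclusion method [12]. Let $D=D_\ell(\gamma)<\infty$. For every finite $U\subseteq\mathcal X$, fix maps as in the Fact for the set of $\gamma$-realizable labelings of $U$. If the test point appears in the sample, output its label. Otherwise, apply the map of the test point, where $U$ consists of that point and the sample points.

Among any $m+1$ realizable examples, at most $D$ are mispredicted from the other $m$. By exchangeability, the expected error is at most $D/(m+1)$. Take $m=\lfloor D/\epsilon\rfloor$.

For the lower bound, take an $\ell$-pseudo-cube of $\gamma$-realizable labelings of $x_1,\dots,x_n$, with $n\ge2$. Draw the target uniformly from it. Put $\tau=4(\ell+1)\epsilon$. Give mass $\tau/(n-1)$ to each of $x_2,\dots,x_n$, and the rest to $x_1$.

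If $m\le(n-1)/(2\tau)$, each $x_i$ with $i\ge2$ is unseen with probability at least $1/2$. Given all other labels, its label is uniform on at least $\ell+1$ values. The expected error is therefore at least $\tau/(2(\ell+1))=2\epsilon$. $\square$

Let $\mathcal A$ be the learner above for $\gamma=\ell=1$, with empty predictions replaced by a fixed label. It depends only on the set of its training examples. Running it on $qd$ uniform draws from a sample gives:

$(*)$ *If $S$ is labeled by a member of $\mathcal H$ and $q\ge1$ is an integer, then there is $S'\subseteq S$ with $|S'|\le qd$ such that $\mathcal A(S')$ errs on at most $|S|/q$ examples of $S$.*

## B Omitted proofs of Section 4

We repeatedly use the bound $\sum_{j\le cn}\binom nj\le e^{n\operatorname{ent}(c)}$ for $c\le1/2$.

### B.1 Proof of Lemma 10

*Proof.* For $Q\subseteq P$, let $N(Q)$ be its number of boxes. A nonempty $Q$ has the box of dimension zero, so $N(Q)\ge1$. Write $Q_{i,a}=\{p\in Q:p_i=a\}$. For distinct $a,b\in[K]$,
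$$N(Q)\ge N(Q_{i,a})+N(Q_{i,b}).\tag{3}$$
Indeed, a box of either part is a box of $Q$ that does not use $i$. A box common to both parts gives a further box of $Q$, with $T_i=\{a,b\}$.

Given $p\in P$, start with $Q=P$ and scan $i=1,\dots,n$. Let $a$ be the least label maximizing $N(Q_{i,a})$. If $p_i\in\{a,*\}$, set $\phi_i=a$ and leave $Q$ unchanged. Otherwise make a *correction*: set $\phi_i=p_i$ and replace $Q$ by $Q_{i,p_i}$.

The word $\phi$ agrees with $p$ wherever $p\ne*$. The set $Q$ always contains $p$, and by (3) each correction at least halves $N(Q)$. If all boxes have dimension at most $cn$, then $N(P)\le e^{n\operatorname{ent}(c)}K^{2cn}$. So there are at most $c'n$ corrections, where $c'=(\operatorname{ent}(c)+2c\ln K)/\ln2$.

The positions and values of the corrections determine $\phi$. For small $c$, at most $e^{n\operatorname{ent}(c')}K^{c'n}\le e^{\beta n}$ words arise. $\square$

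### B.2 Proof of Lemma 11

*Proof.* Let $Z=\{(i,y):y\in M_i\}$. Associate with $h\in\mathcal H$ the set $\{(i,y)\in Z:h(x_i)=y\}$. As long as this set system shatters a subset of the remaining pairs of size greater than $\rho n$, remove that subset and call it a *block*. There are at most $K/\rho$ blocks. Let $F_i$ consist of the labels $y$ for which $(i,y)$ was removed.

At most $Kn$ pairs remain, and the VC dimension on them is at most $\rho n$. Sauer's lemma gives part 2.

A block is contained in the set of some hypothesis, so it has at most one pair for each index. It is therefore the graph of a witness. Since the blocks are disjoint, any $t+1$ of them give $t+1$ pointwise distinct witnesses on their common indices. They thus share at most $G_{t+1}$ indices. Every $i$ with $|F_i|>t$ is shared by some $t+1$ blocks, and summing over the choices of blocks gives part 1. $\square$

### B.3 Proof of Lemma 12

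*Proof.* Every candidate $y$ has $b(y)\ge\theta$. If $t=\infty$, then $\theta>1/(\ell+1)$ and the claim follows.

At most one candidate is rigid, since two rigid candidates $y,z$ would give both $a(y)\ge a(z)+\theta$ and $a(z)\ge a(y)+\theta$. This settles the case $t=\ell-1$.

Finally, let $t=\ell$ and suppose that there are $\ell+1$ candidates. One of them, $z$, is rigid, and $b(z)\ge a(z)\ge\theta$. Each other candidate $y$ has $b(y)\ge a(z)+\theta\ge2\theta$. Hence $(2\ell+1)\theta\le1$, a contradiction. $\square$

### B.4 Two further lemmas

Fix $\alpha\in(0,1/6]$, depending only on $\ell$, such that
$$\operatorname{ent}(3\alpha)+2\alpha<(1-3\alpha)\ln\frac{\ell+1}{\ell}.\tag{4}$$
A *decoder* receives a set $E\subseteq[n]$, labels on $E$, and one of at most $e^{2\alpha n}$ hints. It returns $n$ lists of size at most $\ell$. It *covers* $y\in\mathcal Y^n$ if, for some hint and some $E$ with $|E|\le3\alpha n$, the lists returned on input $y|_E$ contain $y_i$ for every $i\notin E$.

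**Lemma 16.** *No decoder covers all members of an $\ell$-pseudo-cube $W\subseteq\mathcal Y^n$ with $n\ge1$.*

*Proof.* Fixing some coordinates of $W$ to attained values leaves an $\ell$-pseudo-cube on the other coordinates. Each coordinate takes at least $\ell+1$ values, so by induction an $\ell$-pseudo-cube on $m$ coordinates has at least $(\ell+1)^m$ members. Hence $W$ has at most $|W|(\ell+1)^{-(n-|E|)}$ restrictions to $E$.

Each set, restriction and hint accounts for at most $\ell^{n-|E|}$ members. By (4), the number of covered members is at most
$$e^{n\operatorname{ent}(3\alpha)}\,e^{2\alpha n}\left(\frac{\ell}{\ell+1}\right)^{(1-3\alpha)n}|W|<|W|.\qquad\square$$

**Lemma 17.** *For every $K$ there is $C=C(\gamma,\ell,K)$ with the following property. Let $n\ge C(d+G_{t+1})$, and fix points $x_i$ with menus of size at most $K$. There is a family $\Lambda$ of at most $e^{\alpha n}$ sequences $(L_1,\dots,L_n)$ of lists of size at most $\ell$, such that every $\gamma$-realizable labeling $y$ has some $L\in\Lambda$ with*
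$$|\{i:y_i\in M_i\setminus L_i\}|\le\alpha n.$$

*Proof.* Choose the constants in the following order:

- $\theta<\gamma$ in the same range of (1);
- an integer $r$ with $Ke^{-r(\gamma-\theta)^2/2}\le\alpha/2$, and $\beta=\alpha/(2r)$;
- $\rho\in(0,1/2]$ with $K\operatorname{ent}(\rho/K)\le\beta$;
- $C$ so large that $d\le c(K,\beta)n$ and, if $t<\infty$, also $(K/\rho)^{t+1}G_{t+1}\le\alpha n/2$.

Identify each menu with a subset of $[K]$. Encode $h\in\mathcal H$ by the word whose $i$-th entry is $h(x_i)$ if this label lies in $M_i$, and $*$ otherwise. A box of these words is a pseudo-cube of $\mathcal H$, so its dimension is at most $d$. Lemma 10 gives at most $e^{\beta n}$ completions. Lemma 11 gives sets $F_i$ and at most $e^{\beta n}$ traces. If $t=\infty$, take $F_i=M_i$, so that there is only one trace.

For every choice of $r$ completions and $r$ traces, define a member of $\Lambda$ as follows. For $y\in M_i$, let $b_i(y)$ be the fraction of the completions equal to $y$ at $i$. For $y\in M_i\setminus F_i$, let $a_i(y)$ be the fraction of the traces containing $(i,y)$. Let $L_i$ be the set of $\theta$-candidates if $|F_i|\le t$, and let it be empty otherwise. Then $|\Lambda|\le e^{2r\beta n}=e^{\alpha n}$, and $|L_i|\le\ell$ by Lemma 12.

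Now let $\lambda$ realize $y$ with margin $\gamma$. As in [17], draw $h_1,\dots,h_r$ independently from $\lambda$, and let $p_i$ be their empirical vote on $M_i$. Suppose that $y_i\in M_i$. Condition (2) for $p_i$ and $y_i$ consists of at most $K$ inequalities. Each requires an average of $r$ independent $[-1,1]$-valued variables, of mean at least $\gamma$, to be at least $\theta$. By Hoeffding's inequality, (2) fails with probability at most $\alpha/2$. Fix a draw for which it fails on at most $\alpha n/2$ such indices.

Take the member of $\Lambda$ given by the completions and traces of $h_1,\dots,h_r$. Then $p_i\le b_i$ on $M_i$, and $p_i=a_i$ on $M_i\setminus F_i$. Thus $y_i\in M_i$ implies $y_i\in L_i$, unless (2) fails or $|F_i|>t$. There are at most $\alpha n$ such exceptions. $\square$

### B.5 Proof of Theorem 9

*Proof.* Assume that $d+G_{t+1}<\infty$. Choose $K$ with $(1-\gamma/2)^K\le\alpha$. Fix $n\ge C(d+G_{t+1})$ distinct points. Here $C$ is large enough for Lemma 17, and also ensures $2dK\le\alpha n$ and $K\operatorname{ent}(2d/n)\le\alpha$. By Lemma 16, it suffices to construct a decoder that covers every $\gamma$-realizable labeling $y$ of these points.

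We build menus in $K$ rounds. Let $R$ be the set of indices whose current menu misses $y_i$. The vote realizing $y$ has $v_\lambda(x_i,y_i)\ge\gamma$ for all $i$, so some $h\in\mathcal H$ is correct on at least $\gamma|R|$ indices of $R$. By $(*)$ with $q=2$, there is a set of at most $2d$ of these indices on which $\mathcal A$ trains a predictor that is correct on at least $\gamma|R|/2$ indices of $R$. Add its predictions to the menus.

At the end, the menus have size at most $K$ and miss at most $\alpha n$ labels. They are determined by the chosen index sets $I_1,\dots,I_K$ and the labels on those sets.

Let $\Lambda$ be the family that Lemma 17 assigns to these menus, and let $L\in\Lambda$ be the member it provides for $y$. The hint consists of $I_1,\dots,I_K$ and the index of $L$ in $\Lambda$. There are at most $e^{Kn\operatorname{ent}(2d/n)}e^{\alpha n}\le e^{2\alpha n}$ hints. Put
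$$E=I_1\cup\dots\cup I_K\cup\{i:y_i\notin M_i\}\cup\{i:y_i\in M_i\setminus L_i\}.$$
Then $|E|\le3\alpha n$. From $y|_E$ and the hint, the decoder recovers the menus, then $\Lambda$, and then $L$. It therefore covers $y$. $\square$

## C Lower bound: Omitted proofs of Section 5

Let $\operatorname{agr}(p,f)$ be the number of coordinates on which $p$ and $f$ agree. Put $c_0(\xi)=c(2,2\xi^2)$, with $c$ as in Lemma 10.

**Lemma 18.** *Let $P\subseteq\{0,1,*\}^n$, and let $f\in\{0,1\}^n$ be uniform. If all boxes of $P$ have dimension at most $c_0(\xi)n$, then $\mathbb E\max_{p\in P}\operatorname{agr}(p,f)\le(1/2+\xi)n$.*

*Proof.* Replacing $P$ by the set $\Phi$ of Lemma 10 can only increase the maximum. Each $\operatorname{agr}(\phi,f)$ is $\operatorname{Binomial}(n,1/2)$. The sub-Gaussian maximal inequality bounds the expected maximum by $n/2+\sqrt{n\ln|\Phi|/2}\le(1/2+\xi)n$. $\square$

### C.1 Proof of Lemma 14

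*Proof.* Put $n=|U|$, $\xi=\eta^6/512$ and $C_\eta=1/c_0(\xi)$. For each $B\subseteq U$, fix $h_B\in\mathcal H$ that agrees with $g$ on $U$ exactly at the points of $B$. Draw $B$ uniformly. For $y\ne g(x)$, let $\mu_{x,y}=\mathbb P[h_B(x)=y]$. Let $\mu_x$ be the largest of these numbers, attained at the label $g'(x)$.

**The disagreements are spread out.** Encode each hypothesis on $U$ by writing $1$ where it equals $g$, $0$ where it equals $g'$, and $*$ elsewhere. All boxes have dimension at most $d\le c_0(\xi)n$. The word of $h_B$ has expected agreement $n/2+\sum_x\mu_x$ with the indicator of $B$. By Lemma 18,
$$\sum_{x\in U}\mu_x\le\xi n.\tag{5}$$

**They remain so after conditioning.** Draw a uniform $V\subseteq U$, independently of $B$, and let $A=B\cap V$. Define
$$q_{x,y}(V,A)=\mathbb P[h_B(x)=y\mid V,\ B\cap V=A].$$
Let $B'$ agree with $B$ on $V$ and be drawn afresh outside $V$. The indicators of $B$ and $B'$ are uniform strings with correlation $1/2$. The small-set expansion theorem [15, Section 9.5] states that two $\rho$-correlated uniform strings both lie in a given set of measure $\mu$ with probability at most $\mu^{2/(1+\rho)}$. Hence
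$$\mathbb E\,q_{x,y}^2=\mathbb P[h_B(x)=h_{B'}(x)=y]\le\mu_{x,y}^{4/3}.$$
By concavity and (5),
$$\mathbb E\sum_x\sum_{y\ne g(x)}q_{x,y}^2\le\sum_x\mu_x^{1/3}\le\xi^{1/3}n=\frac{\eta^2n}{8}.$$
Call $x$ *bad* for $(V,A)$ if $q_{x,y}(V,A)>\eta$ for some $y\ne g(x)$. The expected number of bad points is at most $n/8$, whereas $\mathbb E|V|/2=n/4$. We can therefore fix $V$ such that
$$\frac{|V|}2-\mathbb E_A[\text{number of bad points}]\ge\frac n8.\tag{6}$$
In particular, $|V|\ge n/4$.

**From typical patterns to all patterns.** For $A\subseteq V$, let $p_A$ be $1$ on $A$, $*$ on the bad points of $V\setminus A$, and $0$ on the rest of $V$. By (6), its expected agreement with the indicator of a uniform $A$ is at least $|V|/2+n/8\ge\frac58|V|$. By Lemma 18, the words $p_A$ have a box on a set $V'$ with
$$|V'|>c_0(1/9)\,|V|\ge c_0(1/9)\,n/4.$$

Given $A'\subseteq V'$, choose $A$ such that $p_A$ restricts to the indicator of $A'$ on $V'$. Let $\lambda_{A'}$ be the law of $h_B$ given $B\cap V=A$. On $A'$, this vote gives weight one to $g$. A point of $V'\setminus A'$ lies in $V\setminus A$ and is not bad. There, $g$ has weight zero and every other label has weight at most $\eta$. So $g$ is $\eta$-scattered on $V'$, and we take $c_1=c_0(1/9)/4$. $\square$

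### C.2 Proof of Theorem 13

*Proof.* Let $j=t+1$. Put $w=1/(\ell+1)$ if $j=\ell+1$, and $w=1/(2\ell+1)$ if $j=\ell$. Let $\eta=w-\gamma>0$ and $C=C_\eta/c_1^{\,j}$.

Take any $U$ with $j$ pointwise distinct witnesses $g_1,\dots,g_j$ and $|U|\ge Cd$. Being a witness and being scattered both pass to subsets. Applying Lemma 14 to each witness in turn gives a set $V$ with $|V|\ge c_1^{\,j}|U|$ on which all of them are $\eta$-scattered. Denote the corresponding votes by $\lambda_{a,A}$, for $a\in[j]$ and $A\subseteq V$.

**The case $j=\ell+1$.** Given $f:V\to[\ell+1]$, take the vote
$$w\sum_{a=1}^{\ell+1}\lambda_{a,f^{-1}(a)}.$$
At $x\in V$, the label $g_{f(x)}(x)$ has weight at least $w$, and every other label has weight at most $\eta$.

**The case $j=\ell$.** A hypothesis drawn from $\lambda_{1,\emptyset}$ takes a value in $\{g_1(x),\dots,g_\ell(x)\}$ with probability at most $\ell\eta<1/2$, for each $x\in V$. Hence some $g_0\in\mathcal H$ avoids all these values on at least half of $V$. Replace $V$ by that subset. Given $f:V\to\{0,\dots,\ell\}$, take the vote
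$$w\,\delta_{g_0}+2w\sum_{a=1}^{\ell}\lambda_{a,f^{-1}(a)}.$$
If $f(x)=0$, then $g_0(x)$ has weight at least $w$ and every other label has weight at most $\eta$. If $f(x)\ge1$, then $g_{f(x)}(x)$ has weight at least $2w$ and every other label has weight at most $w+\eta$.

In both cases, every labeling $x\mapsto g_{f(x)}(x)$ is realized with margin at least $w-\eta=\gamma$. These labelings form a product of sets of size $\ell+1$, which is an $\ell$-pseudo-cube. Thus $D_\ell(\gamma)\ge c_1^{\,j}|U|/2$. Taking the supremum over $U$ completes the proof. $\square$

## D Omitted proofs of Section 6

*Proof of Theorem 15.*

**Sufficiency.** Write each fiber as a union of at most $N$ subcubes, and number them. Let $\mathcal H$ have DS dimension $d<\infty$. Take $\alpha$ from (4) with $\ell=1$, and let $q=\lceil r/\alpha\rceil$.

Consider a labeling $y_i=\Psi(h_1(x_i),\dots,h_r(x_i))$ of $n$ points. Let $Q_i$ be one of the numbered subcubes of $\Psi^{-1}(y_i)$ that contains this input. Let $R_j$ be the set of indices $i$ for which $Q_i$ fixes coordinate $j$. By $(*)$, there is $I_j\subseteq R_j$ with $|I_j|\le qd$ such that $\mathcal A$, trained on the values of $h_j$ on $I_j$, returns a predictor $f_j$ that agrees with $h_j$ on all but $\alpha n/r$ indices of $R_j$. For all but $\alpha n$ indices, $(f_1(x_i),\dots,f_r(x_i))$ then lies in $Q_i$, so $\Psi$ maps it to $y_i$.

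Let the hint record the sets $I_j$ and the number of $Q_i$ for each $i\in I_j$. Together with $y_i$, this number determines $h_j(x_i)$. Let $E$ consist of the sets $I_j$ and the exceptional indices. Once $n/d$ exceeds a constant depending on $r$ and $N$, we have $|E|\le3\alpha n$, and the number of hints is at most
$$\big(e^{n\operatorname{ent}(qd/n)}N^{qd}\big)^r\le e^{2\alpha n}.$$
By Lemma 16, $\Psi(\mathcal H)$ has finite DS dimension.

**Necessity.** Suppose that no such $N$ exists. A fiber is the union of its maximal subcubes, so there are fibers with arbitrarily many maximal subcubes. View each subcube as a set of at most $r$ (coordinate, value) pairs.

Fix $n\ge1$. The sunflower lemma [10] states that any sufficiently large family of sets of size at most $r$ contains $2^n$ sets whose pairwise intersections are all equal. Hence some fiber $\Psi^{-1}(z)$ has $2^n$ maximal subcubes that fix the same coordinates $T$, agree on a set $T_0\subsetneq T$, and have pairwise distinct values in each coordinate of $T\setminus T_0$.

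Since $\mathcal Y$ is infinite, we can choose one point from each subcube so that the points are pairwise distinct in every coordinate outside $T_0$. By maximality, the subcube that fixes only their common values on $T_0$ is not contained in the fiber. Choose a point $b$ in it with $\Psi(b)\ne z$.

Take disjoint sets $X_n\subseteq\mathbb N$ with $|X_n|=n$, and index the chosen points as $a^A$, for $A\subseteq X_n$. Fix one label $y_0$ for all $n$, and define
$$h_{j,n,A}(x)=\begin{cases}b_j&\text{if }x\in A,\\ a^A_j&\text{if }x\in X_n\setminus A,\\ y_0&\text{if }x\notin X_n.\end{cases}$$

For fixed $j$, these functions can be learned online with two mistakes. Predict $y_0$ until the first mistake, which reveals $n$. Then predict $b_j$ on $X_n$ and $y_0$ elsewhere. A second mistake can occur only if $j\notin T_0$, and it reveals $A$.

Trying the values of $j$ in turn learns the class $\mathcal H$ of all these functions with at most $3r$ mistakes. A pseudo-cube on $m$ points forces $m$ mistakes, so $\mathcal H$ has DS dimension at most $3r$.

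On the other hand, $\Psi(h_{1,n,A},\dots,h_{r,n,A})$ equals $\Psi(b)$ on $A$ and $z$ on $X_n\setminus A$. So $\Psi(\mathcal H)$ has infinite DS dimension.

**Symmetric rules.** Suppose that $\Psi$ commutes with permutations of $\mathcal Y$. Then $\Psi(a)$ is one of the entries of $a$, since otherwise some transposition would fix $a$ and move $\Psi(a)$. This settles $r=1$, so let $r\ge2$. The tuples with distinct entries form a single orbit, so there is a $j$ with $\Psi(a)=a_j$ on all of them.

Fix $z$. Choose infinitely many such tuples with $a_j=z$ that are pairwise distinct in every other coordinate. If $\Psi^{-1}(z)$ is a finite union of subcubes, then one subcube contains two of these tuples. That subcube fixes no coordinate other than $j$, so it contains $\{a:a_j=z\}$. As $z$ was arbitrary, $\Psi(a)\equiv a_j$. Conversely, every fiber of this rule is a single subcube. $\square$
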